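\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\title{An Analysis of the Depth of Local Minima in the Least Median of Squares Regression Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
In linear regression with $p$ parameters and $n$ observations in general position, the $(k+1)$th largest absolute residual is known to have exactly $\binom{p+k}{p}$ local minima. The question of how deep these minima are is examined. It is shown that the mean depth of the non-global minima is at most $\mu_{k-1}-\mu_k$, where $\mu_k$ is the mean value of the local minima, and that this bound is sharp. The result follows from an inequality which bounds the Betti numbers of the level sets jointly for all $k$, and which holds for arbitrary closed convex sets. In a model with an intercept, the mean depth for the median is at most about $4p/n$ times the minimax residual. As applications, the convex hull of the possible Betti vectors of a level set is found, together with the exact supremum of its expected Betti numbers over all distributions of independent, identically distributed observations.
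\end{abstract}

\section{Introduction}

The {\it least median of squares\/} (LMS) estimate of Rousseeuw \cite{Rous84} is defined by a problem from the following family. Let $(x_a,y_a)\in\mathbb R^p\times\mathbb R$, $a\in N=\{1,\dots,n\}$, be observations, with $n\ge p+1$, and let $e_a(\theta)=y_a-x_a^\top\theta$ be the residuals. For $0\le k\le n-1$, one minimizes
\[
f_k(\theta)=\min_{|I|=n-k}\;\max_{a\in I}\,|e_a(\theta)|,
\]
the $(k+1)$th largest absolute residual. The median corresponds to $k=\lfloor (n-1)/2\rfloor$.

Krivulin \cite{Kriv92} found that for $k\le n-p-1$ the function $f_k$ has exactly
\[
M_k=\binom{p+k}{p}
\]
local minima. The count requires general position; related counts in linear programming appear in \cite{Clar93,Gart01}. Being the same for all such data, it says nothing about how well the minima are separated. We therefore ask how far one must climb to get out of them. Put
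\[
L_k(\rho)=\{\theta : f_k(\theta)\le\rho\},\qquad \rho\ge0 .
\]
The {\it depth\/} of a non-global local minimum $\theta$ is the infimum of those $d$ for which a path in $L_k(f_k(\theta)+d)$ joins $\theta$ to a point with a smaller value of $f_k$. This notion governs the behavior of simulated annealing \cite{Haje88}, which was applied to the LMS problem in \cite{Atki91}.

We know of no earlier bound on these depths. The closest results concern the topology of level sets. Morse theory for order statistics of distances \cite{Rean24} describes the local change at a critical point, but does not tell which changes cancel. The set $L_{n-1}(\rho)$ is a union of $n$ convex sets, and the number of holes in such a union was bounded by Katona and Kovalev \cite{Kato77,Kova88} (see also \cite{Aron17}). That bound involves a single $k$ and a single Betti number.

Our aim is to show that all $k$ and all Betti numbers obey one sharp inequality, and to bound the depths. Section~2 represents the level sets by a monomial ideal, which is analyzed in Section~3. Section~4 contains the main inequality and two bounds on the mean depth. Section~5 gives applications to convex sets and to random data.

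\section{Representation of the Level Sets}

We begin by making the description of local minima in \cite{Kriv92} precise. Write $\varrho(I)=\min_\theta\max_{a\in I}|e_a(\theta)|$, and suppose that any $p$ of the vectors $x_a$ are linearly independent. Each $(p+1)$-subset $B\subseteq N$ then carries a relation
\begin{equation}\label{rel}
\sum_{a\in B}\lambda_a\varepsilon_a x_a=0,\qquad \sum_{a\in B}\lambda_a=1,\quad \lambda_a>0,\quad \varepsilon_a=\pm1 .
\end{equation}
The sum $\sum_{a\in B}\lambda_a\varepsilon_a e_a(\theta)$ does not depend on $\theta$, and we choose the common sign so that it is nonnegative. It follows that this sum equals $\varrho(B)$, and that the minimum is attained only at the point $\theta_B$ where $e_a=\varepsilon_a\varrho(B)$ for all $a\in B$.

We say that the data are in {\it general position\/} if, in addition, the numbers $\varrho(B)$ are positive and distinct, and $|e_a(\theta_B)|\ne\varrho(B)$ for $a\notin B$. This excludes only finitely many hyperplanes of vectors $y$. Let $V_B=\{a:|e_a(\theta_B)|>\varrho(B)\}$.

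\begin{lemma}\label{bases}
Let the data be in general position. For each $I$ with $|I|>p$ there is exactly one $B$ with $B\subseteq I\subseteq N\setminus V_B$, and $\varrho(I)=\varrho(B)$. For $k\le n-p-1$, the local minima of $f_k$ are the points $\theta_B$ with $|V_B|=k$, and their values are $\varrho(B)$.
\end{lemma}

\begin{proof}
By Helly's theorem, $\varrho(I)=\varrho(B)$ for some $B\subseteq I$. The minimizer for $I$ must then be $\theta_B$, so $I\cap V_B=\emptyset$. Conversely, $B\subseteq I\subseteq N\setminus V_B$ implies $\varrho(I)=\varrho(B)$, which determines $B$.

If $|V_B|=k$, then $f_k=\max_{a\notin V_B}|e_a|$ near $\theta_B$, so $\theta_B$ is a local minimum. Now let $\theta$ be any local minimum, and let $I$ index $n-k$ smallest absolute residuals at $\theta$. The convex function $\max_{a\in I}|e_a|$ is at least $f_k$ and equals it at $\theta$. It is therefore minimal at $\theta$, and $\theta=\theta_B$ for the set $B$ belonging to $I$. General position gives $V_B=N\setminus I$.
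\end{proof}

The set $L_k(\rho)$ consists of the points that lie in all but at most $k$ of the slabs $C_a=\{\theta:|e_a(\theta)|\le\rho\}$. From here through Theorem~\ref{main}, we allow $C_1,\dots,C_n$ to be arbitrary closed convex sets in $\mathbb R^p$, and define $L_k$ in the same way for $0\le k\le n-1$. Call $I\subseteq N$ {\it feasible\/} if $C_I=\bigcap_{a\in I}C_a$ is nonempty, with $C_\emptyset=\mathbb R^p$. Define numbers $\gamma_j$ by the power series
\begin{equation}\label{gamma}
G(u)=\sum_{j\ge0}M_j\gamma_j u^j=\sum_{I\ \mathrm{infeasible}}u^{n-|I|}(1-u)^{|I|-p-1}.
\end{equation}

For regression data in general position, Lemma~\ref{bases} splits the infeasible sets into the intervals $B\subseteq I\subseteq N\setminus V_B$ with $\varrho(B)>\rho$. By the binomial theorem, each interval contributes $u^{|V_B|}$ to (\ref{gamma}). Hence, for $j\le n-p-1$,
\begin{equation}\label{frac}
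\gamma_j=\gamma_j(\rho)=\frac{\#\{\text{local minima of $f_j$ with value above }\rho\}}{M_j}.
\end{equation}

Fix an infinite field $K$, and let $\beta_i$ be the dimension of the $i$th {\it reduced\/} homology over $K$. Thus $\beta_0$ is the number of components minus one, or zero for the empty set. Let $S=K[z_1,\dots,z_n]$ and $z^V=\prod_{a\in V}z_a$, and consider the ideal
\[
J=(z^V : N\setminus V\text{ is feasible}).
\]
Counting the monomials outside $J$ by their supports shows that $S/J$ has the Hilbert series $G(u)/(1-u)^{n-p-1}$.

The next lemma uses the cellular resolutions of Bayer and Sturmfels \cite{Baye98}. We write $H_s(\ell_1,\dots,\ell_q;A)_k$ for the part of degree $k$ in the $s$th Koszul homology of a graded module $A$.

\begin{lemma}\label{repr}
The module $S/J$ has a graded free resolution of length at most $p+1$. If $\ell_1,\dots,\ell_{n-1}$ are independent linear forms whose span contains none of the variables, then
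\[
\beta_i(L_k)=\dim H_{i+1}(\ell_1,\dots,\ell_{n-1};S/J)_k,\qquad i\ge0 .
\]
\end{lemma}

\begin{proof}
Choose a point in each nonempty $C_I$, and replace $C_a$ by the convex hull of the chosen points it contains. This preserves the feasible sets. A finite union of closed convex sets is homotopy equivalent to its nerve \cite{Baue23}, so the homotopy type of $L_k=\bigcup_{|I|=n-k}C_I$ is also preserved. We may thus assume that the $C_a$ are subcomplexes of a triangulation of a large $p$-simplex $Q$.

For each simplex $\sigma$, including the empty one, put $V(\sigma)=\{a:\sigma\not\subseteq C_a\}$. Let $F_{i+1}$ be the free $S$-module on the $i$-simplices, where $\sigma$ has the multidegree of $z^{V(\sigma)}$. Define
\[
\partial\sigma=\sum_\tau\pm\, z^{V(\sigma)\setminus V(\tau)}\,\tau ,
\]
the sum being over the facets of $\sigma$ with the usual signs. In a multidegree with support $T$, the complex $F$ is the augmented chain complex of the convex set $Q\cap C_{N\setminus T}$. It is exact if $N\setminus T$ is feasible, and otherwise consists of $K$ in position zero. Thus $F$ resolves $S/J$, and its length is $p+1$.

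The common zeros of the forms are the multiples of a vector $\omega$ with no zero coordinate. Hence $S/(\ell_1,\dots,\ell_{n-1})\cong K[t]$ by $z_a\mapsto\omega_at$, and the Koszul homology in question is $\mathrm{Tor}^S(S/J,K[t])=H(F\otimes_S K[t])$. The part of degree $k$ in $F\otimes_S K[t]$ has the basis
\[
t^{\,k-|V(\sigma)|}\,\sigma\Big/\prod_{a\in V(\sigma)}\omega_a,\qquad |V(\sigma)|\le k .
\]
In this basis it is the augmented chain complex of $L_k$.
\end{proof}

\section{An Analysis of the Representation}

In this section we reduce the number of variables from $n$ to $p+1$ and estimate the homology. If $N$ is feasible, then $J=S$ and all $\gamma_j$ and $\beta_i(L_k)$ vanish. We assume that it is not. The standard algebraic facts used below can be found in \cite[Chapter~1]{Brun98}.

Choose $\ell_{n-1},\ell_{n-2},\dots,\ell_1$ successively and generically, that is, each from a suitable nonempty Zariski open set. In particular, they satisfy the condition of Lemma~\ref{repr}. For $0\le r\le p$, put
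\[
A_r=S/(J,\ell_{r+1},\dots,\ell_{n-1}),\qquad h_r(d)=\dim (A_r)_d,\qquad P_r(d)=\binom{r+d}{r}.
\]
The ring $A_r$ is a quotient of a polynomial ring in $r+1$ variables, so $h_r(d)\le P_r(d)$.

By Lemma~\ref{repr} and the Auslander--Buchsbaum formula, the first $n-p-1$ chosen forms are a regular sequence on $S/J$. Consequently $A_p$ has the Hilbert series $G(u)$, and
\begin{equation}\label{red}
h_p(d)=\gamma_dP_p(d),\qquad
\beta_i(L_k)=\dim H_{i+1}(\ell_1,\dots,\ell_p;A_p)_k .
\end{equation}
It follows that $0\le\gamma_d\le1$, and that $\beta_i(L_k)=0$ whenever $i\ge p$ or $i\ge k$.

The first estimate is a weak form of Green's hyperplane restriction theorem \cite{Gree89}. We include a short proof.

\begin{lemma}\label{green}
For $0\le r\le p$ and $0\le d\le n$, we have $h_r(d)\le\gamma_dP_r(d)$.
\end{lemma}

\begin{proof}
Let $r\ge1$. In the polynomial ring in $r+1$ variables, take $r+d$ general linear forms. The products of $d$ distinct forms are linearly independent: at a nonzero common zero of $r$ of the forms, only the product of the remaining $d$ is nonzero. There are $P_r(d)$ products, so they form a basis in degree $d$.

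Select $h_r(d)$ of them that give a basis of $(A_r)_d$. Some form $\ell$ is a factor of at least a fraction $d/(r+d)$ of the selected products. Therefore
\[
\dim(A_r/\ell A_r)_d\le\frac{r}{r+d}\,h_r(d).
\]
By semicontinuity the same holds for a generic $\ell_r$. This means that $h_{r-1}(d)/P_{r-1}(d)\le h_r(d)/P_r(d)$, and the claim follows from (\ref{red}).
\end{proof}

The second estimate is a graded version of the bound by annihilator numbers due to Conca, Herzog and Hibi \cite[Proposition~1.1]{CHH04}.

\begin{lemma}\label{koszul}
For $0\le i\le p-1$, $j\ge1$ and $i+j\le n-1$,
\begin{equation}\label{ann}
\beta_i(L_{i+j})\le\sum_{r=1}^p\binom{r-1}{i}\alpha_r,\qquad
\alpha_r=h_r(j-1)-h_r(j)+h_{r-1}(j).
\end{equation}
Equality holds if $\gamma_{j-1}=1$ and $\gamma_j=0$.
\end{lemma}

\begin{proof}
The number $\alpha_r$ is the dimension of the kernel of $\ell_r:(A_r)_{j-1}\to(A_r)_j$. Write $H^r_s=H_s(\ell_{r+1},\dots,\ell_p;A_p)$, so that $H_0^r=A_r$. There are exact sequences
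\[
H^r_{i+1}(-1)\xrightarrow{\ \pm\ell_r\ }H^r_{i+1}\longrightarrow H^{r-1}_{i+1}\longrightarrow H^r_i(-1)\xrightarrow{\ \pm\ell_r\ }H^r_i .
\]
For $\kappa^r_i=\dim(H^r_{i+1})_{i+j}$, they give
\begin{equation}\label{rec}
\kappa_0^{r-1}\le\kappa_0^r+\alpha_r,\qquad
\kappa_i^{r-1}\le\kappa_i^r+\kappa_{i-1}^r\quad(i\ge1).
\end{equation}
Since $\kappa_i^p=0$ and $\kappa_i^0=\beta_i(L_{i+j})$, Pascal's rule yields (\ref{ann}).

If $\gamma_{j-1}=1$ and $\gamma_j=0$, then $A_p$ agrees with the polynomial ring in degrees below $j$ and vanishes from degree $j$ on. For $s\ge1$, the module $H_s^r$ is then concentrated in degree $s+j-1$. Indeed, in higher degrees the $s$th term of the Koszul complex is zero. In lower degrees the terms $s+1$, $s$, $s-1$ are those for the polynomial ring, where the complex is exact. Thus $\ell_r$ annihilates $H_s^r$ for $s\ge1$, and equality holds throughout (\ref{rec}).
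\end{proof}

\section{The Depth of Local Minima}

For $0\le i\le p-1$ and $j\ge1$, introduce the numbers
\[
b_{ij}=\sum_{r=1}^p\binom{r-1}{i}\binom{r+j-1}{r}.
\]
They do not depend on $n$. The extreme cases are $b_{0j}=M_j-1$ and $b_{p-1,j}=\binom{p+j-1}{p}$. Our main result is as follows.

\begin{theorem}\label{main}
Let $C_1,\dots,C_n$ be closed convex sets in $\mathbb R^p$, $n\ge p+1$. For $0\le i\le p-1$, $j\ge1$ and $i+j\le n-1$,
\begin{equation}\label{local}
\beta_i(L_{i+j})\le b_{ij}\,(\gamma_{j-1}-\gamma_j),
\end{equation}
with equality if $\gamma_{j-1}=1$ and $\gamma_j=0$. Consequently, over the same range of indices,
\begin{equation}\label{lym}
\sum_{j}\;\max_{i}\;\frac{\beta_i(L_{i+j})}{b_{ij}}\le1 .
\end{equation}
For each $1\le j\le n-p$, there are regression data in general position and a level $\rho$ such that $\beta_i(L_{i+j}(\rho))=b_{ij}$ for all $0\le i\le p-1$.
\end{theorem}

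\begin{proof}
Put $\phi_0=0$ and $\phi_r=\binom{r-1}{i}$ for $r\ge1$. This sequence is nondecreasing, and
\[
b_{ij}=\sum_{r=1}^p\phi_rP_r(j-1)=\sum_{r=1}^p\phi_r\bigl(P_r(j)-P_{r-1}(j)\bigr).
\]
By Lemma~\ref{green}, we have $\sum_r\phi_rh_r(j-1)\le\gamma_{j-1}b_{ij}$. The remaining terms of (\ref{ann}) are summed by parts, as in the comparison with lexicographic ideals in \cite[Proposition~3.6]{Conc04}. Using (\ref{red}) and Lemma~\ref{green}, we get
\begin{align*}
\sum_{r=1}^p\phi_r\bigl(h_r(j)-h_{r-1}(j)\bigr)
&=\sum_{r=1}^p(\phi_r-\phi_{r-1})\bigl(h_p(j)-h_{r-1}(j)\bigr)\\
&\ge\gamma_j\sum_{r=1}^p(\phi_r-\phi_{r-1})\bigl(P_p(j)-P_{r-1}(j)\bigr)=\gamma_jb_{ij}.
\end{align*}
Subtraction gives (\ref{local}). If $\gamma_{j-1}=1$ and $\gamma_j=0$, then $\alpha_r=P_r(j-1)$, and Lemma~\ref{koszul} gives equality. Since $0\le\gamma_j\le1$, summation over $j$ proves (\ref{lym}).

To attain the bound, fix $T\subseteq N$ with $|T|=p+j$, and suppose that
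\begin{equation}\label{two}
I\text{ is feasible if and only if }|I\cap T|\le p .
\end{equation}
Then $J$ has no nonzero elements of degree below $j$, so $\gamma_{j-1}=1$. Summing (\ref{gamma}) over the part of $I$ outside $T$ leaves a polynomial of degree at most $j-1$, so $\gamma_j=0$.

It remains to realize (\ref{two}). Take any data in general position, multiply $(x_a,y_a)$ by $\eta^2$ for $a\notin T$, and set $\rho=\eta$. For small $\eta>0$, every $(p+1)$-subset of $T$ is infeasible. Every $p$-subset of $T$ is fitted exactly at a point where the residuals outside $T$ are $O(\eta^2)$. Thus (\ref{two}) holds, and it survives a small perturbation of $y$ that restores general position.
\end{proof}

We return to regression data in general position, with $1\le k\le n-p-1$. Let $D_k$ be the mean depth of the $M_k-1$ non-global local minima of $f_k$. Let $\mu_j$ be the mean value of all $M_j$ local minima of $f_j$, so that $\mu_0=\varrho(N)$ is the minimax residual.

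\begin{theorem}\label{depth}
For $1\le k\le n-p-1$,
\begin{equation}\label{mean}
D_k\le\mu_{k-1}-\mu_k .
\end{equation}
In particular, $D_1+\dots+D_{n-p-1}\le\mu_0$. For any $p$ and $k$, the ratio of the two sides of (\ref{mean}) can be arbitrarily close to one.
\end{theorem}

\begin{proof}
The set $L_k(\rho)$ is a finite union of polytopes. A lowest point of a component is a local minimum of $f_k$, and it is unique because the local minima have distinct values. Up to an endpoint, a non-global minimum $\theta$ of depth $d$ is the lowest point of its component exactly for $f_k(\theta)\le\rho<f_k(\theta)+d$. Hence
\begin{equation}\label{int}
(M_k-1)D_k=\int_0^\infty\beta_0(L_k(\rho))\,d\rho .
\end{equation}
By (\ref{frac}), $\mu_j=\int_0^\infty\gamma_j(\rho)\,d\rho$. Integrating (\ref{local}) with $i=0$ gives (\ref{mean}).

For the last assertion, take $p+1$ vectors $x_a$, any $p$ of them independent, with the relation (\ref{rel}). At each $x_a$ place the $k+1$ responses $\varepsilon_a(Y-s/\lambda_a)$, $s=0,\dots,k$, where $Y$ is large. Choosing one response $s=s_a$ at each $x_a$ gives a set $B$ with $\varrho(B)=Y-\sum_as_a$. The absolute residuals at $\theta_B$ are $\varrho(B)+(s_a-s)/\lambda_a$, so $|V_B|=\sum_as_a$.

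For $j\le k$, there are $M_j$ choices with $\sum_as_a=j$. After a small perturbation into general position, they give all the local minima of $f_j$, with values within a prescribed small $\eta$ of $Y-j$. Then $\gamma_{k-1}=1$ and $\gamma_k=0$ on an interval of length $1-2\eta$. The equality case of (\ref{local}) gives $D_k\ge1-2\eta$, whereas $\mu_{k-1}-\mu_k\le1+2\eta$.
\end{proof}

Thus, for any $\delta>0$, at most $\mu_0/\delta$ of the functions $f_k$ have mean depth $\delta$ or more.

A single prescribed $k$ can still take almost the whole sum. In the construction of (\ref{two}), let the observations in $T$ be $x_a=(\Lambda^a,\Lambda^{2a},\dots,\Lambda^{pa})^\top$, $y_a=1$, slightly perturbed. As $\Lambda\to\infty$, the coefficient $\lambda_a$ with the least index dominates each relation (\ref{rel}) within $T$. All $\varrho(B)$ with $B\subseteq T$ then tend to one, and for small $\eta$ both $D_k$ and $\mu_0$ are close to one.

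An intercept rules out such examples for the median when $n$ is large relative to $p$. The proof applies Krivulin's count in dimension $p-1$ to parallel sections, in the spirit of Vitushkin's variations (see \cite{Yomd04}). Let $c_k(\rho)$ denote the number of components of $L_k(\rho)$.

\begin{theorem}\label{intercept}
Let the data be in general position, with the first coordinate of every $x_a$ equal to one. For $1\le k\le n-p-1$ and every $R>0$,
\begin{equation}\label{avg}
\frac1R\int_0^Rc_k(\rho)\,d\rho\le\frac{n}{n-k}\binom{p-1+k}{p-1}.
\end{equation}
Consequently,
\[
D_k\le\frac{np}{k(n-k)}\,\mu_0 .
\]
\end{theorem}

\begin{proof}
Put $M'=\binom{p-1+k}{p-1}$ and fix $a\in N$. Let $U(\rho)=L_k(\rho)\cap\{|e_a|\le\rho\}$, and let $c^a(\rho)$ be its number of components. On the hyperplane $\Pi_t=\{e_a=t\}$, the other $n-1$ observations define a regression problem with $p-1$ parameters. Denote its $(k+1)$th largest absolute residual by $g_t$. For $|t|\le\rho$, we have $U(\rho)\cap\Pi_t=\{g_t\le\rho\}$.

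There are at most $M'$ pairwise disjoint compact components of level sets of $g_t$, even when the levels differ. Indeed, such components have disjoint compact neighborhoods in which $g_t$ is larger on the boundary than on the component. After a small perturbation into general position, each neighborhood contains a local minimum, and there are exactly $M'$ of these. For $p=1$ the claim is trivial, since $\Pi_t$ is a point.

Divide $[0,R]$ into equal steps $[\rho,\rho+\delta]$, and discard the steps containing one of the values $\varrho(B)$. On a remaining step the feasible sets do not change. Hence every component $W'$ of $U(\rho+\delta)$ contains exactly one component $W$ of $U(\rho)$. Let $[t_-,t_+]$ be the range of $e_a$ on $W$. Changing the intercept by $\pm\delta$ changes every residual by $\mp\delta$. Therefore the range of $e_a$ on $W'$ contains $[t_--\delta,t_++\delta]$. This range lies in $[-R,R]$.

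Thus, for a set of $t\in[-R,R]$ of measure $2\delta$, the set $W'\cap\Pi_t$ is nonempty and disjoint from $U(\rho)$. For each such $t$, the set $W'\setminus U(\rho)$ contains a compact component of $\{g_t\le\rho+\delta\}$. The sets $W'\setminus U(\rho)$, taken over all remaining steps and all components, are pairwise disjoint. Each $t$ is therefore used at most $M'$ times, and
\[
\sum_{\text{remaining steps}}2\delta\,c^a(\rho)\le2RM' .
\]
The number of discarded steps is bounded independently of $\delta$. Letting $\delta\to0$, we obtain $\int_0^Rc^a(\rho)\,d\rho\le RM'$.

Every component of $L_k(\rho)$ meets at least $n-k$ slabs, so $\sum_ac^a\ge(n-k)c_k$. This proves (\ref{avg}). Finally, the integrand in (\ref{int}) vanishes for $\rho\ge\mu_0$. We take $R=\mu_0$, and note that $M'=pM_k/(p+k)$ and $M_k\ge p+k$ imply $M'/(M_k-1)\le p/k$.
\end{proof}

For the median, the last bound is about $4p\mu_0/n$. When gross outliers make $\mu_0$ large, (\ref{avg}) is still informative. A local minimum of value at most $R$ and depth at least $\delta$ contributes at least $\delta$ to the integral over $[0,R+\delta]$. Such minima therefore make up a fraction at most
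\[
\frac{4p}{n}\Bigl(1+\frac R\delta\Bigr)
\]
of all the local minima of the LMS objective.

\section{Applications}

We give two consequences of Theorem~\ref{main}, followed by a regression model that attains the orders of magnitude obtained.

\paragraph*{Families of convex sets.} Fix $1\le k\le n-p$. Keeping only the terms with $i+j=k$ in (\ref{lym}), we get
\[
\sum_{0\le i<\min(p,k)}\frac{\beta_i(L_k)}{b_{i,k-i}}\le1 .
\]
Each term can equal one by Theorem~\ref{main}, and all terms can vanish. The convex hull of the possible Betti vectors of $L_k$ is therefore exactly this simplex. In particular, the largest possible sum of the reduced Betti numbers is $\max_ib_{i,k-i}$.

For example, let $p=2$ and $k\ge2$. If $L_k$ has $c\ge1$ components and $g=\beta_1(L_k)$ holes, then
\[
\frac{c-1}{\binom{k+2}{2}-1}+\frac{g}{\binom k2}\le1 .
\]
In any dimension, the single term $i=p-1$, $j=n-p$ of (\ref{lym}) reads $\beta_{p-1}(\bigcup_aC_a)\le\binom{n-1}{p}$. This is the case of holes in a union, treated in \cite{Kato77,Kova88}.

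\paragraph*{Independent observations.} For random data, the worst case of Theorem~\ref{main} can be improved by an explicit factor. No assumption on the distribution is needed.

\begin{theorem}\label{iid}
Let the observations be independent and identically distributed, and let $\rho$ be fixed. For $0\le i\le p-1$, $j\ge1$ and $m=p+j\le n$,
\[
\mathbb E\,\beta_i(L_{i+j}(\rho))\le b_{ij}\binom nm\Bigl(\frac mn\Bigr)^m\Bigl(1-\frac mn\Bigr)^{n-m}.
\]
The right side is the exact supremum over all distributions and levels.
\end{theorem}

\begin{proof}
We use a deletion identity of the kind introduced by McMullen \cite{McMu70}. For $n\ge p+2$, mark by $(a)$ the quantities computed without observation $a$. Checking each term of (\ref{gamma}) gives
\[
\sum_aG^{(a)}(u)=(1-u)G'(u)+(n-p-1)G(u).
\]
Put $q_j=\gamma_{j-1}-\gamma_j$. Since $(j+1)M_{j+1}=(p+j+1)M_j$, comparison of coefficients yields $\sum_a\gamma_j^{(a)}=n\gamma_j-(p+j+1)q_{j+1}$. Hence
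\[
\sum_aq_j^{(a)}=(n-m)q_j+(m+1)q_{j+1}.
\]

For a sample of size $n$ and $p+1\le m\le n$, let $v(n,m)=\mathbb E\,q_{m-p}/\binom nm$. These numbers are nonnegative by (\ref{local}) with $i=0$, and the last identity becomes
\[
v(n-1,m)=v(n,m)+v(n,m+1),\qquad p+1\le m\le n-1 .
\]
Thus the sequence $v(m,m)$, $m\ge p+1$, is completely monotone. By Hausdorff's theorem \cite[Section~VII.3]{Fell71}, it is the moment sequence of a finite positive measure $\nu$ on $[0,1]$. Taking differences, we find
\[
v(n,m)=\int w^{m-p-1}(1-w)^{n-m}\,\nu(dw).
\]
Moreover, $\sum_{m=p+1}^n\binom nmv(n,m)=\mathbb E(\gamma_0-\gamma_{n-p})\le1$. Letting $n\to\infty$ and applying Fatou's lemma gives $\int w^{-p-1}\nu(dw)\le1$; in particular, $\nu(\{0\})=0$. It follows that
\[
\mathbb E\,q_j=\int\binom nmw^m(1-w)^{n-m}\,\frac{\nu(dw)}{w^{p+1}}\le\max_{0\le w\le1}\binom nmw^m(1-w)^{n-m}.
\]
The maximum is attained at $w=m/n$, and (\ref{local}) gives the bound.

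To approach it, let each observation be a standard Gaussian vector times an independent factor, equal to $1$ with probability $m/n$ and to $\eta^2$ otherwise. Take $\rho=\eta$, and let $T$ index the factors equal to $1$. Almost surely on the event $|T|=m$, condition (\ref{two}) holds for all small $\eta$, and then $\beta_i(L_{i+j})=b_{ij}$. Fatou's lemma, as $\eta\to0$, completes the proof.
\end{proof}

For fixed $p$ and $k=\lfloor(n-1)/2\rfloor$, the supremum of the expected number of components of an LMS level set is therefore asymptotic to $\sqrt{2/(\pi n)}\,M_k$. This has order $n^{p-1/2}$, against $n^p$ in the worst case.

\paragraph*{Uniform errors.} Fix $p$, and let $k=\lfloor(n-1)/2\rfloor$ with $n$ large. Take independent observations in which $x_a$ is uniform on $\{1\}\times[0,1]^{p-1}$, and $y_a$ is independent of $x_a$ and uniform on $[-1,1]$. The data are almost surely in general position. Suppose that $|\rho-1/2|\le n^{-1/2}$. All constants below depend only on $p$.

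Fix a $(p+1)$-subset $B$. With positive probability, the vectors $x_a$, $a\in B$, lie in a fixed compact set of configurations in which any $p$ are independent. Given these vectors, the equations $y_a=x_a^\top\theta_B+\varepsilon_a\varrho(B)$ define a linear change of variables whose Jacobian is bounded below. Hence, with probability $\Omega(1/n)$,
\[
\|\theta_B\|_1\le1/4,\qquad \rho-1/n\le\varrho(B)\le\rho .
\]
On $C_B$ we have $\varepsilon_ae_a\le\rho$ and $\sum_{a\in B}\lambda_a\varepsilon_ae_a=\varrho(B)$. Thus $C_B$ has diameter $O(1/n)$.

Any other slab then contains $C_B$ with probability $\rho-O(1/n)$, and misses it with probability $1-\rho-O(1/n)$. By Stirling's formula, with conditional probability $\Omega(n^{-1/2})$ exactly $k$ slabs miss $C_B$ and all the others contain it. In that event $C_B$ is a component of $L_k(\rho)$, with lowest point $\theta_B$. Summation over $B$ gives
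\[
\mathbb E\,c_k(\rho)=\Omega(n^{p-1/2}).
\]
The order given by Theorem~\ref{iid} for the number of components is thus attained by one fixed distribution.

Integrating this estimate over $|\rho-1/2|\le n^{-1/2}$ in (\ref{int}) gives $\mathbb E\,D_k=\Omega(1/n)$. Since $\mu_0\le1$ in this model, the order $1/n$ in Theorem~\ref{intercept} cannot be improved for the median.

\end{document}
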